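# Exact Limits of Polynomially Scheduled Incremental Output Feedback for Single-Input LPV Systems with One Slowly Varying Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental output feedback laws for constrained linear parameter-varying (LPV) systems are usually given a short memory and gains that are affine in the scheduling parameter. This paper examines how much a longer memory or a higher polynomial degree $d$ can add, for single-input plants of order $n$ with one parameter. We study the best decay rate attainable when the parameter is constant or varies slowly. This rate is a lower bound on the contraction factor of every polyhedral design with such a law, whatever the set complexity and the constraints. If the transfer function of the plant has degree at most $d+1$ in the parameter, we characterize the rate exactly by two Stein inequalities and one rank bound. We also show that memory $O(n^2+nd)$ then gives the same rate as unlimited memory. For affine gains, this covers every second-order plant in the class. Two further results hold under arbitrary parameter variation. For a minimal plant in which only the input gain varies, the least stabilizing degree is proportional to the topological entropy, up to an additive constant that depends on the gain range. For every $n\ge2$, some plant of order $n$ has a deadbeat law of degree $n$ and no stabilizing law of lower degree, whatever its memory.

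## 1 Introduction

When an actuator is limited in rate as well as in amplitude, it is convenient to compute the control increment directly from recent inputs and measurements. For Linear Parameter-Varying (LPV) plants, the gains of such a law are scheduled on a measured parameter. Two choices therefore precede any design: the number of stored samples, and the way in which the gains depend on the parameter.

Ernesto, Castelan and Lucia [1] store one sample and use affine gains. They compute these gains by bilinear programming, together with a contractive Robust Positively Invariant (RPI) polyhedron and an inner ultimately bounded set. If their program fails, the cause may be the solver, the number of facets, the memory or the affine dependence. We ask what remains impossible when only the last restriction is kept.

Exact answers are known for constant gains. Tannenbaum [2] and Khargonekar and Tannenbaum [3] obtained the optimal gain margin by conformal mapping and Nevanlinna–Pick interpolation, and Ghosh [4] treated segments of plants. See [5, 6] for recent developments. For scheduled designs, strictly feasible parameter-dependent matrix inequalities have polynomial solutions [7], but this does not identify the degree needed. In linear fractional scheduling [8, 9], rank constraints govern the size of the controller's scheduling block, within a small-gain test that is only sufficient for a real parameter. The method of [10] restricts the closed-loop polynomial to be affine in the parameter. Recently, [11] gave sets of plants that require nonlinear dynamic feedback when the parameter is not measured, and [12] showed that state feedback for switched systems needs no memory if it may be nonlinear. To our knowledge, no exact condition is available for scheduled laws of prescribed positive degree and unrestricted memory.

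This paper gives such a condition for single-input plants with one constant or slowly varying parameter (Theorem 1). Let $\nu$ be the degree of the plant's transfer function in the parameter, and $d$ the degree of the gains. The condition asks two commuting matrices to share a quadratic Lyapunov function, with one of the two decrements of rank at most $d+\nu$. It is necessary for every $d$. For $d\ge\nu-1$ it is also sufficient, except possibly at finitely many decay rates, and it yields an explicit bound on the useful memory. Theorems 2 and 3 give closed-form limits for two families of plants, with constructions that are valid under arbitrary parameter variation. In particular, affine laws of every memory fail on a second-order plant that becomes deadbeat when a single product of parameter samples is added to the law of [1].

The conformal map that we use comes from [2, 3]. The passage from spectral radius to norm by an analytic similarity is the idea behind spectral commutant lifting [13], and a rank-constrained inequality for $2\times2$ spectral interpolation appears in [14]. We also use the lurking-isometry construction [15] and a determinantal Schwarz lemma related to [16]. The new step is to identify the degree of an incremental law with the size of an interpolating matrix function, in both directions.

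Section 2 collects the analytic tools, and Section 3 defines the optimal rate and relates it to the constrained problem. The three theorems are stated in Section 4 and illustrated in Section 5. Section 6 concludes, and Appendix A contains the proofs.

NOTATION: $X'$ is the transpose, $X^*$ the adjoint and $\rho(X)$ the spectral radius of $X$. The symbols $\succ$ and $\succeq$ refer to the definite and semidefinite orders. The open unit disc is $\mathbb D$ and its closure is $\bar{\mathbb D}$. The variable $s$ stands for the unit delay, and $T_j$ is the Chebyshev polynomial of degree $j$. If $A$ has eigenvalues $\mu_i$, then $M(A)=\prod_i\max\{1,|\mu_i|\}$, so that $\log M(A)$ is its topological entropy. Polynomials have real coefficients, and zeros are counted with multiplicity.

## 2 Preliminaries

### 2.1 On stable polynomials in two variables

Let $\Omega=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big)$. The function
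$$\phi(w)=\frac{w}{1+\sqrt{1-w^2}},\qquad \phi^{-1}(\zeta)=\frac{2\zeta}{1+\zeta^2},\tag{1}$$
maps $\Omega$ conformally onto $\mathbb D$.

A polynomial $\chi(\theta,s)$ is *stable* if it has no zero in $[-1,1]\times\bar{\mathbb D}$. Suppose that $\deg_\theta\chi\le m$, with $m\ge1$, and put
$$P(w,s)=w^m\chi(1/w,s).$$
The coefficient of $w^m$ in $P$ is $\chi(0,s)$. Thus $\chi$ is stable exactly when, for every $s\in\bar{\mathbb D}$, this coefficient is nonzero and the $m$ roots of $P(\cdot,s)$ lie in $\Omega$. We then call $P$ *$m$-admissible*.

For such a $P$, write $P(w,s)/\chi(0,s)=w^m+\sum_{j<m}c_j(s)w^j$. Let $\Theta(s)$ be the companion matrix with ones on the subdiagonal and last column $-(c_0,\ldots,c_{m-1})'$, and set
$$\Phi(s)=\phi(\Theta(s)).$$
This function is analytic near $\bar{\mathbb D}$ and has real Taylor coefficients. Its eigenvalues $\zeta_1(s),\ldots,\zeta_m(s)$ lie in $\mathbb D$.

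**Lemma 1.** *Let $\chi$ be stable, with $\deg_\theta\chi\le m$ and $\chi(\theta,0)=1$.*

*(i) There is a function $e$, analytic and nonzero on $\bar{\mathbb D}$, such that $e(0)=1$ and*
$$e(s)\chi(\theta,s)=\prod_{i=1}^m\big(1-2\theta\zeta_i(s)+\zeta_i(s)^2\big).\tag{2}$$

*(ii) For every $\theta_0\in\mathbb C\setminus[-1,1]$, the zeros $s_j$ of $\chi(\theta_0,\cdot)$ in $\bar{\mathbb D}$ satisfy $\prod_j|s_j|>|\phi(1/\theta_0)|^m$.*

**Proof:** Given in Appendix A. $\Box$

### 2.2 Two known results

**Lemma 2** (matrix Fejér–Riesz theorem [17]). *Let $R$ be a matrix trigonometric polynomial that is positive definite on the unit circle. There is a unique square matrix polynomial $E$, possibly complex, that is invertible on $\bar{\mathbb D}$ and satisfies $E(0)\succ0$ and $R=EE^*$ on the circle. By uniqueness, $E$ has real coefficients if $R$ does.*

**Lemma 3** ([18, 19]). *Let $(A,B_0)$ be a controllable single-input pair, and let $0\le\delta<1/M(A)$. There are a row vector $F$ and a matrix $X\succ0$ such that*
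$$(A+(1+\Delta)B_0F)'X(A+(1+\Delta)B_0F)\prec X\quad\text{for all }\Delta\in[-\delta,\delta].$$

## 3 Problem presentation

We take the plant of [1] with one input and two vertices:
$$x_{k+1}=A(\theta_k)x_k+B(\theta_k)u_k+B_p(\theta_k)p_k,\qquad y_k=Cx_k+D_\eta\eta_k.\tag{3}$$
Here $x_k\in\mathbb R^n$, $u_k\in\mathbb R$ and $y_k\in\mathbb R^{n_y}$. The matrices are affine in the measured parameter $\theta_k\in[-1,1]$, and the disturbances $p_k,\eta_k$ are bounded. The state, the input and the increment $u_{k+1}-u_k$ may be confined to polyhedral neighbourhoods of the origin.

An incremental law of *memory* $\ell\ge1$ and *degree* $d\ge0$ has the form
$$u_k=u_{k-1}+\sum_{j=1}^{\ell}\bar K_ju_{k-j}+\sum_{j=0}^{\ell}K_jy_{k-j},\tag{4}$$
where all gains are polynomials of total degree at most $d$ in $\theta_k,\ldots,\theta_{k-\ell}$. The law of [1] has $\ell=d=1$. The augmented state $\xi_k$ consists of $x_k$, the inputs $u_k,\ldots,u_{k-\ell+1}$ and the outputs $y_{k-1},\ldots,y_{k-\ell+1}$. For $\ell=1$ it is $(x_k,u_k)$, as in [1].

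For a constant parameter $\theta$, let $\mathbb A^{cl}(\theta)$ be the closed-loop matrix, and put
$$D(\theta,s)=1-s-\sum_j\bar K_js^j,\qquad N(\theta,s)=\sum_jK_js^j.$$
Every pair $(D,N)$ with $\deg_\theta\le d$, $\deg_s\le\ell$ and $D(\theta,0)=1$ comes from a law (4). The plant is described by
$$a(\theta,s)=\det(I-sA(\theta)),\qquad b(\theta,s)=sC\operatorname{adj}(I-sA(\theta))B(\theta).$$
Substituting $(x_k,u_k)=s^{-k}(x,u)$ shows that the nonzero eigenvalues of $\mathbb A^{cl}(\theta)$ are the reciprocals of the zeros of
$$\chi(\theta,s)=\det\begin{bmatrix}I-sA(\theta)&-sB(\theta)\\-NC&D\end{bmatrix}=aD-Nb.\tag{5}$$
Note that $\chi(\theta,0)=1$.

**Definition 1.** The *rate* of a law is $\max_{\theta\in[-1,1]}\rho(\mathbb A^{cl}(\theta))$. The infimum of the rates of all laws of degree $d$, over all memories, is denoted by $\lambda_d$.

The next lemma connects $\lambda_d$ with the constrained problem.

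**Lemma 4.** *(i) Consider a law of degree $d$. Suppose that for each $\theta$ there are a matrix $\mathbb L$ of full column rank and a non-negative matrix $H$ such that*
$$H\mathbb L=\mathbb L\mathbb A^{cl}(\theta),\qquad H\mathbf 1\le\lambda\mathbf 1,\tag{6}$$
*where $\mathbf 1$ is the vector of ones. Then $\lambda\ge\lambda_d$.*

*(ii) If $\lambda_d<\lambda<1$, there are a law of degree $d$ and constants $c,\varepsilon>0$ such that*
$$\|\xi_k\|\le c\lambda^k\|\xi_0\|+c\sup_j\|(p_j,\eta_j)\|$$
*whenever $|\theta_{j+1}-\theta_j|\le\varepsilon$ for all $j$. For such parameter sequences, all constraints hold if the initial state and the disturbances are small enough.*

**Proof:** Given in Appendix A. $\Box$

The RPI conditions of [1, Theorem 1] imply (6) with $\lambda<1$. Hence they are infeasible when $\lambda_1\ge1$, for every set complexity and every choice of constraints and disturbance bounds. Adding memory or letting the polyhedron depend on $\theta$ does not change this.

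**Problem 1.** Determine $\lambda_d$, and the memory needed to approach it.

### 3.1 Alternative formulation by commuting matrices

Let $\lambda_{\rm fix}$ be the largest value of $1/|s|$ over the common zeros of $a$ and $b$ with $\theta\in[-1,1]$, or $0$ if there are none. By (5), $\lambda_d\ge\lambda_{\rm fix}$, so only values $\lambda>\lambda_{\rm fix}$ need to be tested.

For such $\lambda$, a common factor of $a$ and the entries of $b$ has no zero with $\theta\in[-1,1]$ and $|s|\le1/\lambda$. We therefore cancel their greatest common divisor from $a$, $b$ and $\chi$, keeping $a(\theta,0)=1$. Set
$$\nu=\max\{\deg_\theta a,\deg_\theta b\}\le n,\qquad m=d+\nu.$$
If $\nu=0$, constant gains solve $aD-Nb=1$, and $\lambda_d=\lambda_{\rm fix}$. We assume from now on that $\nu\ge1$.

Define $\tilde a=w^\nu a(1/w,s)$ and $\tilde b=w^\nu b(1/w,s)$. In $\mathbb R[w,s]$, consider the ideals
$$\mathcal I_d=(w^d\tilde a,\ s\tilde a,\ \tilde b_1,\ldots,\tilde b_{n_y})\ \subseteq\ \mathcal J=(\tilde a,\tilde b_1,\ldots,\tilde b_{n_y}),\tag{7}$$
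and the quotient $\mathcal Q_d=\mathbb R[w,s]/\mathcal I_d$.

The dimension $q$ of $\mathcal Q_d$ is at most $4n^2+d$. Indeed, the generators of $\mathcal J$ have no common factor, so $\tilde a$ is coprime to some linear combination of the $\tilde b_i$. Both have total degree at most $2n$, and Bézout's theorem bounds the codimension of $\mathcal J$ by $4n^2$. Moreover, $\mathcal J/\mathcal I_d$ is spanned by the $w^j\tilde a$ with $j<d$.

Multiplication by $s$ and multiplication by $w$ are commuting operators on $\mathcal Q_d$. Let $\mathcal Q_d^\lambda$ be the spectral subspace of the first operator for its eigenvalues of modulus less than $1/\lambda$. Let $S$ and $W$ be the matrices of the two operators in any real basis of $\mathcal Q_d^\lambda$.

A joint eigenvalue $(w,s)$ of $(W,S)$ is a zero of $\mathcal I_d$. Hence either $w=0$, or $(1/w,s)$ is a common zero of $a$ and $b$. Since $\lambda>\lambda_{\rm fix}$, the spectrum of $W$ lies in $\Omega$, and we can define
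$$Z=\phi(W).$$
The real matrices $S$ and $Z$ commute, with $\rho(\lambda S)<1$ and $\rho(Z)<1$. Their eigenvalues record the complex parameter values at which the plant has a pole–zero cancellation, together with the normalization $D(\theta,0)=1$.

We call $\lambda$ *regular* if multiplication by $s$ on $\mathcal Q_d$ has no eigenvalue of modulus $1/\lambda$. This excludes at most $q$ values.

## 4 Main results

### 4.1 Exact algebraic conditions

**Theorem 1.** *Consider the plant (3), with $\nu\ge1$, and let $\lambda>\lambda_{\rm fix}$.*

*(i) If $\lambda_d<\lambda$, there is a real symmetric matrix $Y$ such that*
$$Y-ZYZ'\succ0,\qquad Y-\lambda^2SYS'\succeq0,\qquad \operatorname{rank}(Y-\lambda^2SYS')\le d+\nu.\tag{8}$$

*(ii) Suppose that $d\ge\nu-1$ and that $\lambda$ is regular. If (8) has a solution, then some law of degree $d$ and memory*
$$\ell^\star=n(d+\nu+1)+2q$$
*has rate less than $\lambda$.*

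*Consequently, for $d\ge\nu-1$, $\lambda_d$ is the infimum of the regular $\lambda>\lambda_{\rm fix}$ for which (8) is feasible. It is also the infimum of the rates of laws of degree $d$ and memory $\ell^\star=O(n^2+nd)$.*

**Proof:** Given in Appendix A. $\Box$

**Remark 1** (Scope). For affine gains, the characterization is exact whenever $\nu\le2$, and thus for every second-order plant (3). The case $d=0$, $\nu=1$ is the classical problem of a segment of plants [3, 4]. Without the rank bound, (8) is always feasible, as $Y=\sum_{j,k\ge0}Z^j(\lambda S)^k(\lambda S')^k(Z')^j$ shows. The entire cost of limiting the degree is therefore expressed by the rank.

### 4.2 Varying input gain

Suppose that $A$ is constant and $B(\theta)=(\sigma-\theta)B_0$, with $\sigma>1$. The ratio of the extreme gains is $\kappa=(\sigma+1)/(\sigma-1)$. Put
$$\omega=\sigma+\sqrt{\sigma^2-1}=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\text{so that}\qquad T_j(\sigma)=\frac{\omega^j+\omega^{-j}}2.$$
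A law *stabilizes under arbitrary variation* if the undisturbed loop is exponentially stable, uniformly over all parameter sequences in $[-1,1]$. Such a law has rate less than one.

**Theorem 2.** *For this plant, let $(A,B_0,C)$ be minimal and write $M=M(A)$.*

*(i) If $\lambda_d<1$, then $M<\omega^{d+1}$.*

*(ii) If $M<\omega^d$, then $\lambda_d<1$. When $C=I$, $\lambda_d<1$ holds if and only if $M<\omega^{d+1}$.*

*(iii) A law of degree $d$ and memory $n$ stabilizes under arbitrary variation if $M<T_d(\sigma)$. When $C=I$, it suffices that $M<T_{d+1}(\sigma)$.*

*Hence the least degree $d^\star$ that stabilizes under arbitrary variation, with unrestricted memory, satisfies*
$$\frac{\log M}{\log\omega}-1<d^\star\le\left\lceil\frac{\log M+\log2}{\log\omega}\right\rceil.\tag{9}$$

**Proof:** Given in Appendix A. $\Box$

For $M>1$, part (i) reads
$$\kappa<\left(\frac{M^{1/(d+1)}+1}{M^{1/(d+1)}-1}\right)^2.\tag{10}$$
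At $d=0$ this is the classical gain margin bound [2, 3]. At $d=1$ it limits the design of [1] and all its extensions to longer memory.

### 4.3 Memory cannot replace degree

A similar obstruction occurs with constant input and output matrices. For $n\ge2$ and $\gamma\ne0$, consider the plant whose undisturbed equations are
$$x^1_{k+1}=\gamma\theta_kx^n_k+u_k,\qquad x^{i+1}_{k+1}=\theta_kx^i_k\quad(1\le i<n),\qquad y_k=x_k^1.\tag{11}$$

**Theorem 3.** *(i) The law $u_k=-\gamma\,\theta_k\theta_{k-1}\cdots\theta_{k-n+1}\,y_{k-n+1}$, of degree $n$, makes (11) deadbeat under arbitrary variation.*

*(ii) One has $\lambda_{n-1}\ge|\gamma|^{1/n}/16$. Thus, for $|\gamma|\ge16^n$, no law of degree less than $n$ stabilizes (11) for all constant parameters, whatever its memory.*

*(iii) For $n=2$, the best rate of affine laws is*
$$\lambda_1=\sqrt{\gamma/4}\quad\text{if }\gamma>0,\qquad\lambda_1=\sqrt{-\gamma/12}\quad\text{if }\gamma<0.$$

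**Proof:** Given in Appendix A. $\Box$

**Remark 2** (More vertices and inputs). All the lower bounds apply to polytopic plants with more vertices, by restricting the parameter to a segment. With $n_u$ inputs, the determinant in (5) has degree at most $n+n_ud$ in $\theta$. It vanishes at $(\theta_0,1/\mu)$ if $\mu\neq0$ is an uncontrollable or unobservable eigenvalue at some complex $\theta_0\notin[-1,1]$. Lemma 1(ii), applied to $\chi(\theta,s/\lambda)$, then gives
$$\lambda_d\ge|\mu|\,|\phi(1/\theta_0)|^{\,n+n_ud}.$$

## 5 Numerical examples

The values below are evaluations of closed formulas.

### 5.1 Example 1 - First-order plant

Let $x_{k+1}=2x_k+(\sigma-\theta_k)u_k$ and $y_k=x_k$. For $\lambda=1$, a suitable basis gives $S=\operatorname{diag}(0,1/2)$ and $Z=\operatorname{diag}(J,1/\omega)$. Here $J$ is a nilpotent Jordan block of size $d+1$, and the zero block has the same size. The rank bound in (8) thus asks a matrix of order $d+2$ to be singular. By Theorems 1 and 2, (8) is feasible exactly when $\omega^{d+1}>2$.

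For this plant, Theorem 2(iii) is exact as well. Given the past, $x_{k+1}$ is a polynomial of degree at most $d+1$ in $\theta_k$, and its value at $\sigma$ is $2x_k$. By the extremal property of Chebyshev polynomials, some $\theta_k\in[-1,1]$ gives $|x_{k+1}|\ge2|x_k|/T_{d+1}(\sigma)$. Table 1 lists the resulting limits.

| Degree $d$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Slow variation | 9 | 33.97 | 75.60 | 133.87 |
| Arbitrary variation | 3 | 9.90 | 21.43 | 37.57 |

*Table 1. Supremum of the gain ratios $\kappa$ that can be stabilized with unrestricted memory.*

### 5.2 Example 2 - Second-order plant

Take (11) with $n=2$. For an affine law of memory one, $\chi$ has degree at most three in $s$, and at most two when $\theta=0$. Its coefficient $c(\theta)$ of $s^2$ is $-\gamma\theta^2$ plus an affine function. Stability requires $|c(0)|<1$ and, as in the proof of Theorem 3(iii), $-1<c(\pm1)<3$. Since $-\gamma=\tfrac12(c(1)+c(-1))-c(0)$, the law of [1] requires $-4<\gamma<2$.

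With unrestricted memory, the range for slow variation is exactly $-12<\gamma<4$, and short laws attain the optimal rate. For $\gamma>0$, one such law is
$$u_k=-\frac\gamma2\,y_{k-1}-\frac{\gamma^2}{16}\,y_{k-3}.$$
For $\gamma<0$, put $z=\sqrt{-\gamma/12}$ and $Q=1+z^2s^2$. The pair
$$D=Q-\tfrac23z\theta s,\qquad N=\frac{Q-Q^3}{s}+z\theta\left(6Q^2-\tfrac23\right)$$
has memory five and gives $\chi=(Q-2z\theta s)^3$, so its rate is $z$.

In contrast, the memory-one law $u_k=-\gamma\theta_k\theta_{k-1}y_{k-1}$ is deadbeat for every $\gamma$ and every parameter sequence.

## 6 Conclusion

The degree of the gains limits the contraction factor of an incremental LPV design in a way that neither memory nor set complexity can overcome. For single-input plants with one slowly varying parameter and $d\ge\nu-1$, this limit is given exactly by a finite rank condition, and memory $O(n^2+nd)$ suffices to approach it. The lower bounds remain valid under arbitrary variation. There they determine the least degree exactly for the family (11) with large $|\gamma|$, and within the bounds (9) for a varying input gain. We have not obtained exact conditions for several inputs, several parameters, $d<\nu-1$, or general plants under arbitrary variation.

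## Appendix A

**Proof of Lemma 1:** The roots of $P(\cdot,s)$ are $w_i=2\zeta_i/(1+\zeta_i^2)$, and $\chi(\theta,s)=\chi(0,s)\prod_i(1-\theta w_i)$. This gives (2) with $e=\det(I+\Phi^2)/\chi(0,s)$. Since $P(w,0)=w^m$, all $\zeta_i(0)$ vanish and $e(0)=1$.

For (ii), put $\zeta_0=\phi(1/\theta_0)$, so that $2\theta_0=\zeta_0+1/\zeta_0$. At $\theta_0$, the right side of (2) equals $\det(I-\zeta_0\Phi)\det(I-\Phi/\zeta_0)$. Hence
$$f(s)=\frac{\det(\zeta_0I-\Phi(s))}{\det(I-\bar\zeta_0\Phi(s))}=\prod_i\frac{\zeta_0-\zeta_i(s)}{1-\bar\zeta_0\zeta_i(s)}$$
is analytic on $\bar{\mathbb D}$ and has the same zeros there as $\chi(\theta_0,\cdot)$. Also $|f|<1$ and $f(0)=\zeta_0^m$. Jensen's formula gives $|\zeta_0|^m<\prod_j|s_j|$. $\Box$

**Proof of Lemma 4:** If $\mathbb A^{cl}(\theta)v=\mu v$ with $v\neq0$, then $\mathbb Lv$ is an eigenvector of $H$ for $\mu$. So $|\mu|\le\|H\|_\infty\le\lambda$, which proves (i).

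For (ii), choose a law of rate $r<\lambda$. The resolvent of $\mathbb A^{cl}(\theta)$ is bounded, uniformly in $\theta$, on a circle of radius between $r$ and $\lambda$. By Cauchy's formula, there is an integer $h$ with $\|\mathbb A^{cl}(\theta)^h\|\le\lambda^h/2$ for all $\theta$. By uniform continuity, every product of $h$ consecutive closed-loop matrices has norm at most $\lambda^h$ once $\varepsilon$ is small. Summing the responses to the disturbances gives the estimate. $\Box$

**Proof of Theorem 1:** After the substitution $s\mapsto s/\lambda$, which replaces $S$ by $\lambda S$, we may assume that $\lambda=1$. A law then has rate less than one exactly when $\chi$ is stable.

Let $t=\dim\mathcal Q_d^\lambda\le q$, and let $H^2$ be the Hardy space of $\mathbb C^m$-valued functions $f=\sum_kf_ks^k$. For $V\in\mathbb R^{t\times m}$, define
$$\mathcal C_V:H^2\to\mathbb C^t,\qquad\mathcal C_Vf=\sum_{k\ge0}S^kVf_k.$$
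This operator is bounded because $\rho(S)<1$. A real matrix function $E=\sum_kE_ks^k$ that is analytic near $\bar{\mathbb D}$ acts on $H^2$ by multiplication, with norm $\max_{|s|=1}\|E(s)\|$. Direct computation gives
$$\mathcal C_V\,s=S\,\mathcal C_V,\qquad\mathcal C_VE=\mathcal C_{\sum_kS^kVE_k},\qquad\mathcal C_V\mathcal C_V^*=\sum_kS^kVV'(S')^k.\tag{12}$$
Also $W\mathcal C_V=\mathcal C_{WV}$ and $Z\mathcal C_V=\mathcal C_{ZV}$. The first part below proves (i), and the other three prove (ii).

**1st - From a law to the matrix $Y$.** Take a law of degree $d$ with stable $\chi$, and put $\tilde D=w^dD(1/w,s)$ and $\tilde N=w^dN(1/w,s)$. Then
$$P=w^m\chi(1/w,s)=\tilde a\tilde D-\tilde N\tilde b$$
is $m$-admissible. Since $s$ divides $\tilde D-w^d$, we have $P\in\mathcal I_d$, and so $P(W,S)=0$.

Let $v$ be the spectral projection onto $\mathcal Q_d^\lambda$ of the class of $1$. The vectors $W^jS^kv$ span this space. Put $V_0=[v,\ Wv,\ \ldots,\ W^{m-1}v]$, and let $\Theta$ and $\Phi$ be as in Section 2.1. The equation $P(W,S)=0$ gives $W^mv=-\sum_jc_j(S)W^jv$. Thus $WV_0=\sum_kS^kV_0\Theta_k$, that is,
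$$\mathcal C_{V_0}\Theta=W\mathcal C_{V_0}.$$
The range of $\mathcal C_{V_0}$ contains $v$ and is invariant under $S$ and $W$, so $\mathcal C_{V_0}$ is onto.

Choose a contour in $\Omega$ around the spectra of $W$ and of all $\Theta(s)$ with $s\in\bar{\mathbb D}$. On it, $\mathcal C_{V_0}(zI-\Theta)^{-1}=(zI-W)^{-1}\mathcal C_{V_0}$. Integrating against $\phi(z)$ yields
$$\mathcal C_{V_0}\Phi=Z\mathcal C_{V_0}.$$

On the unit circle, the solution of $R-\Phi R\Phi^*=I$ is continuous and positive definite, and it satisfies $R(\bar s)=\overline{R(s)}$. Replace $R$ by a sufficiently close Fejér mean. Then $R$ is a trigonometric polynomial with real coefficients, $R\succ0$ and $R-\Phi R\Phi^*\succ0$. Factor $R=EE^*$ by Lemma 2. The function $\Psi=E^{-1}\Phi E$ satisfies $\Psi\Psi^*\prec I$ on the circle, so it has norm $\tau<1$ on $H^2$.

Set $V=\sum_kS^kV_0E_k$. Then $\mathcal C_V=\mathcal C_{V_0}E$ is onto, and $\mathcal C_V\Psi=Z\mathcal C_V$. The real matrix $Y=\mathcal C_V\mathcal C_V^*\succ0$ satisfies
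$$ZYZ'=(\mathcal C_V\Psi)(\mathcal C_V\Psi)^*\preceq\tau^2Y,\qquad Y-SYS'=VV'.$$
Since $V$ has $m$ columns, (8) follows.

**2nd - From $Y$ to an admissible polynomial.** Let $Y$ satisfy (8). It is positive definite because $\rho(Z)<1$. Write $Y-SYS'=VV'$ with $V\in\mathbb R^{t\times m}$. By (12), $\mathcal C_V\mathcal C_V^*=Y$, so $\mathcal C_V$ is onto.

Choose $\tau\in(0,1)$ and an invertible $G$ with $GG'=\tau^2Y-ZYZ'$. Since $S$ and $Z$ commute,
$$GG'+ZVV'Z'=SGG'S'+\tau^2VV'.$$
Hence $[G,\ ZV]=[SG,\ \tau V]\,U$ for some real orthogonal $U$. In blocks,
$$G=SGU_{11}+\tau VU_{21},\qquad ZV=SGU_{12}+\tau VU_{22}.\tag{13}$$
Suppose that $U_{11}z=\mu z$ with $z\ne0$ and $|\mu|=1$. Then $U_{21}z=0$, so $Gz=\mu SGz$, which contradicts $\rho(S)<1$. Therefore $\rho(U_{11})<1$, and $\pi(s)=\det(I-sU_{11})$ is stable. Define
$$\Psi(s)=\tau\big(U_{22}+sU_{21}(I-sU_{11})^{-1}U_{12}\big).$$

For $|s|=1$, a vector $f$ and $z=s(I-sU_{11})^{-1}U_{12}f$, the matrix $U$ maps $(z,f)$ to $(z/s,\Psi(s)f/\tau)$. Thus $\|\Psi\|=\tau$ on the circle, and $\|\Psi\|\le\tau$ on $\bar{\mathbb D}$. Iterating the first equation in (13) gives $G=\tau\sum_kS^kVU_{21}U_{11}^k$. The second equation then becomes $ZV=\sum_kS^kV\Psi_k$, that is, $\mathcal C_V\Psi=Z\mathcal C_V$.

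Put $\hat\Theta=2\Psi(I+\Psi^2)^{-1}$. By (1), its eigenvalues lie in $\Omega$ and $\mathcal C_V\hat\Theta=W\mathcal C_V$. Let
$$P(w,s)=\pi^2\det\big(w(I+\Psi^2)-2\Psi\big)=\pi^2\det(I+\Psi^2)\det(wI-\hat\Theta).$$
For $w=2\zeta/(1+\zeta^2)$ with $0<\zeta<1$,
$$P=w^m\cdot\pi\det(I-\zeta\Psi)\cdot\pi\det(I-\Psi/\zeta).$$
For any scalar $c$, the Schur complement formula gives
$$\pi\det(I-c\Psi)=\det\begin{bmatrix}I-sU_{11}&-sU_{12}\\-c\tau U_{21}&I-c\tau U_{22}\end{bmatrix},$$
which is a polynomial in $s$ of degree at most $t$. By interpolation in $w$, $P$ is a polynomial with $\deg_sP\le2t$. Its second expression shows that it is $m$-admissible.

The Cayley–Hamilton theorem gives $P(\hat\Theta(s),s)=0$, so $P(W,S)\mathcal C_V=0$. Since $\mathcal C_V$ is onto, $P(W,S)=0$.

**3rd - Reduction of the degree.** Let $\psi(s)$ be the characteristic polynomial of multiplication by $s$ on the spectral complement of $\mathcal Q_d^\lambda$. It is stable because $\lambda$ is regular. The polynomial $\psi P$ acts as zero on all of $\mathcal Q_d$, so $\psi P\in\mathcal I_d$. At $s=0$, the generators of $\mathcal I_d$ become $w^m,0,\ldots,0$. Hence
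$$P(w,0)=c_Pw^m\quad\text{for some }c_P\ne0.\tag{14}$$

Let $\Sigma$ be the $\mathbb R[s]$-linear map $(\tilde D,\tilde N)\mapsto\tilde a\tilde D-\tilde N\tilde b$, from pairs of $w$-degree at most $d$ to polynomials of $w$-degree at most $m$. Let
$$g(s)=a(0,s)D^0(s)-N^0(s)b(0,s)$$
be a greatest common divisor of $a(0,s)$ and the entries of $b(0,s)$. It is stable because $\lambda_{\rm fix}<1$. The polynomial $h=\tilde aD^0-N^0\tilde b$ has $w$-degree $\nu$ and leading coefficient $g$.

We claim that every $F\in\mathcal J$ with $\deg_wF\le m$ satisfies $g^jF\in\operatorname{im}\Sigma$ for some $j$. Write $F$ as a combination of $\tilde a$ and the $\tilde b_i$, and divide each multiplier by $h$ in $\mathbb R[s,1/g][w]$. This gives
$$F=\tilde aR_0+\sum_i\tilde b_iR_i+hF_1,\qquad\deg_wR_i\le\nu-1\le d.$$
Then $\deg_w(hF_1)\le\max\{m,2\nu-1\}=m$, so $\deg_wF_1\le d$. Substituting the definition of $h$ and clearing the powers of $g$ proves the claim.

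In particular, $\psi_1P\in\operatorname{im}\Sigma$ for a stable polynomial $\psi_1=g^j\psi$. The ideal $\mathcal J$ also contains a nonzero polynomial in $s$ alone, since it has finite codimension. Applying the claim to its products with $1,w,\ldots,w^m$ shows that $\Sigma$ has full row rank over $\mathbb R(s)$.

**4th - Bound on the memory.** We use the classical degree estimate from Cramer's rule. The matrix of $\Sigma$ has $m+1$ rows and entries of degree at most $n$. Order its columns as $[\Sigma_1,\Sigma_2]$, with $\Delta=\det\Sigma_1\ne0$, so that $\deg\Delta\le(m+1)n$.

Both $\psi_1P$ and $\Delta P$ lie in $\operatorname{im}\Sigma$. Therefore so does $\psi_2P$, where $\psi_2=\gcd(\psi_1,\Delta)$ is stable. Write $\psi_2P=\Sigma_1f_1+\Sigma_2f_2$. Since $\Delta\Sigma_2=\Sigma_1\operatorname{adj}(\Sigma_1)\Sigma_2$, we may reduce $f_2$ modulo $\Delta$ and assume that $\deg f_2<\deg\Delta$. The identity
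$$\Delta f_1=\operatorname{adj}(\Sigma_1)(\psi_2P-\Sigma_2f_2)$$
then gives $\deg f_1\le mn+\max\{2t,n\}$.

We have obtained $\tilde a\tilde D-\tilde N\tilde b=\psi_2P$, where $\tilde D$ and $\tilde N$ have $w$-degree at most $d$ and $s$-degree at most $\ell^\star$. By (14), $\tilde D(w,0)$ is a nonzero constant times $w^d$. Divide $\tilde D$ and $\tilde N$ by this constant, and set $D=\theta^d\tilde D(1/\theta,s)$ and $N=\theta^d\tilde N(1/\theta,s)$. Then $D(\theta,0)=1$, and $aD-Nb$ is a nonzero multiple of the stable polynomial $\psi_2(s)\theta^mP(1/\theta,s)$. This proves (ii).

The final assertions follow from (i) and (ii), because $\lambda_d\ge\lambda_{\rm fix}$ and all but finitely many $\lambda$ are regular. $\Box$

**Proof of Theorem 2:** Here $a=a(s)$ and $b=(\sigma-\theta)s\hat b(s)$, with $\hat b=C\operatorname{adj}(I-sA)B_0$. The zeros $s_i$ of $a$ in $\bar{\mathbb D}$ satisfy $\prod_i|s_i|=1/M$.

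*(i)* We have $\deg_\theta\chi\le d+1$, $\chi(\sigma,s)=a(s)D(\sigma,s)$ and $\phi(1/\sigma)=1/\omega$. If $\chi$ is stable, Lemma 1(ii) gives $1/M>\omega^{-(d+1)}$.

*(ii)* Suppose that $M<\omega^j$, so that $j\ge1$. Choose $R>1$ with $\prod_i(R/|s_i|)<\omega^j$, and define the real rational functions
$$\beta(s)=\prod_i\frac{R(s_i-s)}{R^2-\bar s_is},\qquad f=\frac{\omega^{-j}\beta}{\beta(0)},\qquad g=\frac{\omega^{-j}-f}{1-\omega^{-j}f}.$$
On $\bar{\mathbb D}$ we have $|f|<1$ and $|g|<1$. Moreover $g(0)=0$, and $g-\omega^{-j}$ vanishes at the $s_i$ with their multiplicities.

The function $1-2T_j(\theta)g+g^2$ has no zero in $[-1,1]\times\bar{\mathbb D}$, because a zero would require $|g|=1$. It equals $1$ at $s=0$, and it equals $(1-\omega^{-j}g)(1-\omega^jg)$ at $\theta=\sigma$. Multiply it by a stable polynomial in $s$, equal to $1$ at $0$, that clears the denominators and supplies the remaining zeros of $a$. The result is a stable polynomial of the form
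$$\chi=a(s)D^0(s)+(\sigma-\theta)\,s\,h(\theta,s),\qquad D^0(0)=1,\quad\deg_\theta h\le j-1.$$

By minimality, $aE_0-E_1\hat b=1$ for some polynomials $E_0(s)$ and $E_1(s)$. The pair
$$D=D^0+(\sigma-\theta)\,s\,hE_0,\qquad N=hE_1$$
has degree $j$ and satisfies $aD-Nb=\chi$. Taking $j=d$ proves the first assertion.

If $C=I$, the vector $\hat b(s)$ never vanishes. Indeed, it equals $a(s)(I-sA)^{-1}B_0$ where $a(s)\neq0$, and it has no zero in common with $a$. We can then take $E_0=0$, and the degree is $j-1$. The choice $j=d+1$, together with (i), proves the second assertion.

*(iii)* Suppose that $M<T_j(\sigma)$, and take $F$ from Lemma 3 with $\delta=1/T_j(\sigma)$. Let $\pi$ be the polynomial of degree $j-1$ defined by
$$(\sigma-\theta)\pi(\theta)=1-T_j(\theta)/T_j(\sigma).$$
The input $u_k=\pi(\theta_k)Fx_k$ gives $x_{k+1}=(A+(1+\Delta_k)B_0F)x_k$ with $|\Delta_k|\le\delta$. This system is uniformly exponentially stable. If $C=I$, the law has degree $j-1$.

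In general, observability expresses the undisturbed state $x_k$ as a fixed linear function of $y_k,\ldots,y_{k-n+1}$ and of the products $(\sigma-\theta_i)u_i$ with $k-n<i<k$. Substituting this expression gives a law of degree $j$ and memory $n$, which produces the same input after $n$ steps. Finally, (9) follows from (i) and $T_d(\sigma)>\omega^d/2$. $\Box$

**Proof of Theorem 3:** *(i)* After $n-1$ steps, $x_k^n=\theta_{k-1}\cdots\theta_{k-n+1}y_{k-n+1}$. From then on the law gives $x^1_{k+1}=0$, and the other components vanish in turn.

*(ii)* Here $a=1-\gamma\theta^ns^n$ and $b=s$. The substitution $s\mapsto s/\lambda$ replaces $\gamma$ by $\gamma/\lambda^n$. It therefore suffices to show that a law of degree $n-1$ with stable $\chi$ forces $|\gamma|<16^n$.

Apply (2) with $m=2n-1$. The coefficient of $\theta^n$ on the left is $-\gamma s^ne(s)D(0,s)$. On the right, its modulus is at most $\binom mn2^m<16^n$ on $\bar{\mathbb D}$. Since $e(0)D(0,0)=1$, Cauchy's estimate gives $|\gamma|<16^n$.

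*(iii)* By the same substitution, it suffices to show that $\lambda_1<1$ exactly when $-12<\gamma<4$. For an affine law, write $\chi=\sum_{j=0}^3\chi_j(s)\theta^j$. Since $D(\theta,0)=1$,
$$\chi_0=1+O(s),\qquad\chi_1=O(s),\qquad\chi_2=-\gamma s^2+O(s^3),\qquad\chi_3=O(s^3).$$
As $s\to0$, the polynomial $P(2sz,s)/(8s^3)$ therefore tends to a real cubic
$$h(z)=z^3+h_2z^2-(\gamma/4)z+h_0.$$
Let $z_1,z_2,z_3$ be its roots, and suppose that $\chi$ is stable. Since $\phi(w)=w/2+O(w^3)$, the numbers $\zeta_i(s)/s$ tend to the $z_i$. Thus $s^{-k}\operatorname{tr}\Phi(s)^k$ extends analytically to $0$, with value $\sum_iz_i^k$.

Let $\tau=\max_{|s|=1}\rho(\Phi(s))<1$. The maximum principle gives $|\sum_iz_i^k|\le3\tau^k$ for every $k$. The generating function of these power sums has a pole at each $1/z_i$ with $z_i\ne0$, so all $|z_i|\le\tau$. It follows that
$$-\gamma/4=z_1z_2+z_1z_3+z_2z_3<3,\qquad 2-\gamma/2=h(1)-h(-1)>0.$$
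Hence $-12<\gamma<4$.

Conversely, let $\gamma$ lie in this range. Choose real $z_i\in(-1,1)$ with $z_1z_2+z_1z_3+z_2z_3=-\gamma/4$, of the form $(z,-z,0)$ if $\gamma>0$ and $(z,z,z)$ if $\gamma<0$. The polynomial
$$\chi=\prod_{i=1}^3(1-2\theta z_is+z_i^2s^2)$$
is stable, and its coefficients $\chi_j$ have the expansions above. Therefore
$$D=-\frac{\chi_2+\theta\chi_3}{\gamma s^2},\qquad N=\frac{D-\chi_0-\theta\chi_1}{s}$$
are polynomials, affine in $\theta$, with $D(\theta,0)=1$ and $aD-Nb=\chi$. $\Box$
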